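# k-median and k-means

Claude

*Autonomous unpublished manuscript*

## 1 Problem

Hu [1] studies the degree-corrected tensor block model $\mathcal X=\mathcal S\times_1\Theta\boldsymbol M\times_2\cdots\times_K\Theta\boldsymbol M$. The rows $A_{j:}$ of an unfolded estimate are put into $r$ clusters by minimizing one of

$$\sum_{j}\|A_{j:}\|_1\,\|A^s_{j:}-x_{z_j}\|_1\quad\text{(k-median)},\qquad \sum_{j}\|A_{j:}\|_F^2\,\|A^s_{j:}-x_{z_j}\|_F^2\quad\text{(k-means)},$$

where $A^s_{j:}$ is the row normalized in the corresponding norm. These are the entrywise $\ell_1$ error and the squared Frobenius error of the fit with rows $\|A_{j:}\|x_{z_j}$. This fit is an *$r$-ray matrix*: its rows are nonnegative multiples of $r$ fixed vectors. By Lemma 3 of [1], each criterion finds the best $r$-ray matrix up to a factor 2 in its own norm.

The note [1] asks which criterion to choose. We ask: **can one fit be nearly optimal for both, and how complex must it be?** The question is deterministic, and concerns fitting error rather than misclassification.

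Without degree correction the answer is easy. Refine the two partitions and average the data over the resulting blocks. Averaging contracts both norms, so $r^2$ clusters per mode give a factor 2. Degree correction changes the answer.

**Proposition 1 (Merging the two fits).**

(a) Let $A$ have $p\ge2$ rows, and let $F_1,F_2$ be $r$-ray matrices. In polynomial time (real arithmetic) one can find $\hat A$ of rank $O(r^2\log p)$ with
$$\|A-\hat A\|_1\le M\|A-F_1\|_1,\qquad \|A-\hat A\|_F\le M\|A-F_2\|_F,\tag{1}$$
where $M=16$. Rank $O(r\log p)$ is possible with $M=O(\sqrt r)$.

(b) There are $p\times p$ examples with $r=1$ in which an $R$-ray matrix satisfying (1) for some $M\ge1$ needs $R\ge (p-1)^{1/4}/(88M)$.

Adding clusters is therefore expensive, and we measure complexity by rank. Let $\mathcal T_r$ be the closed set of order-$K$ tensors in $\mathbb R^{p\times\cdots\times p}$ of Tucker rank at most $r$ in every mode. For a norm $\nu$, put $\mathrm{opt}_\nu(A)=\min_{B\in\mathcal T_r}\nu(A-B)$. For a family $\mathcal N$ of norms, let $R(\mathcal N)$ be the least $R$ such that every $A$ has one $\hat A\in\mathcal T_R$ with

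$$\nu(A-\hat A)\le M\,\mathrm{opt}_\nu(A)\quad\text{for all }\nu\in\mathcal N.\tag{2}$$

We consider four families of entrywise norms:

- $\mathcal N_2=\{\|\cdot\|_1,\|\cdot\|_F\}$;
- $\mathcal N_\ell$, all $\ell_q$ norms with $1\le q\le\infty$;
- $\mathcal N_H$, the Huber-type norms $\min_{E=S+Z}(\|S\|_1+t\|Z\|_F)$ with $t>0$;
- $\mathcal N_{\rm sym}$, all norms invariant under permutations and sign changes of the entries.

Throughout, $K\ge2$, $p\ge2$, $1\le r\le p$, and implied constants depend only on $K$. Put $\kappa=13\sqrt r$ if $K=2$, and $\kappa=(13\sqrt r)^K$ if $K\ge3$.

**Theorem 1 (Rank of a common fit).**

(a) If $M\ge160\kappa$, then
$$R(\mathcal N_\ell)\lesssim r\Big(1+\frac{\log p}{\log(M/5\kappa)}\Big),\qquad R(\mathcal N_{\rm sym})\lesssim r\Big(1+\frac{\log p}{\log(M/5\kappa)}\Big)^2.$$

(b) If $M\ge2$, then
$$R(\mathcal N_2)\gtrsim r\Big(1+\frac{\log (p/r)}{\log M}\Big),\qquad R(\mathcal N_H)\gtrsim r\Big(1+\frac{\log(p/r)}{\log M}\Big)^2.$$

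(c) If $1\le M\le\frac14\sqrt{r/\log p}$, then $R(\mathcal N_\ell)\ge p\log p/r$.

When $M\ge(160\kappa)^2$ we have $M\ge r$ and $M/5\kappa\ge\sqrt M$, so (a) and (b) match:

$$\boxed{R(\mathcal N_2)\asymp R(\mathcal N_\ell)\asymp r\Big(1+\frac{\log p}{\log M}\Big),\qquad R(\mathcal N_H)\asymp R(\mathcal N_{\rm sym})\asymp r\Big(1+\frac{\log p}{\log M}\Big)^2.}$$

In this range, serving k-median and k-means together costs one logarithm, and all other $\ell_q$ norms come free. Serving their Huber-type compromises costs a second logarithm, and all other symmetric norms come free. For matrices with $r\le p^{1/3}$, part (c) shows that the factor $\sqrt r$ in (a) is necessary up to $\sqrt{\log p}$.

**Theorem 2 (Computation).** A randomized algorithm returns $\hat A$ of Tucker rank $O(r\log^2p)$ that, with probability at least $0.9$, satisfies (2) for $\mathcal N_{\rm sym}$. The factor is $M\lesssim\sqrt r\log^2p$ for $K=2$ and $M\lesssim(\sqrt r\log^2p)^K$ for $K\ge3$. The algorithm uses real arithmetic and, in expectation, polynomially many operations, eigendecompositions and exactly solved semidefinite programs of polynomial size.

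*Earlier work.* Weighted k-median for degree-corrected graphs appears in [2]. For unitarily invariant matrix norms, one truncated SVD is optimal for all norms [3]. Entrywise losses have been treated one at a time [4, 5, 6, 7]. The closest result is that of Woodruff and Yasuda [7], who obtain rank $\tilde O(r)$ and factor $\tilde O(\sqrt r)$ for one prescribed loss such as $\ell_1$ or $\ell_\infty$. For matrices, Theorem 2 attains these orders for all symmetric norms with a single output. Simultaneous guarantees are known in facility location [8, 9], where the distances stay fixed and only their aggregation varies. The distinction between all $\ell_q$ norms and all symmetric norms comes from [9]. We know of no published upper or lower bound of this kind for entrywise low-rank approximation.

Three lemmas are used below. Write $|Y|_x=\|Y\|_{1/x}$ for $x\in[0,1]$. By Hölder's inequality, $\log|Y|_x$ is convex in $x$.

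**Lemma 1 (Volumetric spanner [10, Theorem 3.6]).** A finite set of vectors spanning at most $d$ dimensions has a subset of size at most $3d$ that represents every vector of the set with coefficients of Euclidean norm at most 1, hence of $\ell_1$ norm at most $\sqrt{3d}$. The subset can be found in polynomial time.

**Lemma 2 (One operator for several norms).** Let $D$ have $p$ rows and rank at most $d$. Take at most four pairs $(Y_i,y_i)$, where $Y_i$ has $p$ rows and $y_i\in[0,1]$. For $x^*\in[0,1]$ and $\rho>1$, there is a $p\times p$ matrix $T$ with
$$TD=D,\qquad \operatorname{rank}T\le3d\Big(1+\frac{\log5p}{\log\rho}\Big),\qquad |TY_i|_{y_i}\le5\sqrt{3d}\,\rho^{|y_i-x^*|}|Y_i|_{y_i}.$$

*Proof.* Discard any zero $Y_i$ and normalize $|Y_i|_{y_i}=1$. Define weights
$$w_j=\frac1p+\sum_{i:y_i>0}|(Y_i)_{j:}|_{y_i}^{1/y_i}.$$
Then $\sum_jw_j\le5$ and $|(Y_i)_{j:}|_{y_i}\le w_j^{y_i}$ for every $i$. Group the rows by $\lfloor\log_\rho(pw_j)\rfloor$, which gives at most $1+\log_\rho5p$ groups.

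In each group, apply Lemma 1 to the normalized rows $w_j^{-x^*}D_{j:}$. Let $c_{jl}$ be the coefficients, and set $T_{jl}=c_{jl}(w_j/w_l)^{x^*}$. Then $TD=D$, and $T$ has at most $3d$ nonzero columns per group. Moreover,
$$|(TY_i)_{j:}|_{y_i}\le\sum_l|c_{jl}|(w_j/w_l)^{x^*}w_l^{y_i}\le\sqrt{3d}\,\rho^{|y_i-x^*|}w_j^{y_i}.$$
Now take the $\ell_{1/y_i}$ norm over $j$. ∎

Grouping by cost before taking a spanner follows [7]. The normalization by $w_j^{x^*}$ lets one operator serve several exponents.

For a tensor $D\in\mathcal T_{2r}$, apply the lemma to the $K$ unfoldings in turn, with ratio $\rho^{1/K}$, each time replacing the $Y_i$ by their images. One unfolding suffices when $K=2$. We obtain a linear map $\Phi$ with

$$\Phi D=D,\qquad \text{Tucker rank of }\Phi Y\le6r\Big(1+\frac{K\log5p}{\log\rho}\Big),\qquad|\Phi Y_i|_{y_i}\le\kappa\rho^{|y_i-x^*|}|Y_i|_{y_i}.\tag{3}$$

**Lemma 3 (Rank bound for heterogeneous degrees).** Let $\gamma\ge2$ be an integer. Partition the rows of a matrix $A$ into $N$ groups, and likewise the columns. Suppose each group has an integer *type* $a\ge0$ and size $\gamma^{3a}$. The *level* $\lambda$ of an entry is the sum of its row and column types. Suppose the entries in cell $(g,g')$ equal $\gamma^{-2\lambda}C_{gg'}$, where all singular values of $C$ are at least $1/2$. If $A-\hat A=S+Z$, then
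$$\operatorname{rank}\hat A\ge N-2\sum_{j,l}\gamma^{-\lambda}|S_{jl}|-2\Big(N\sum_{j,l}\gamma^{\lambda}Z_{jl}^2\Big)^{1/2}.$$

*Proof.* Independently choose one uniform row or column from each group, and multiply it by $\gamma^{2a}$, where $a$ is its type. This turns $A,\hat A,S,Z$ into $N\times N$ matrices $C,\hat C,S',Z'$. In nuclear norm,
$$\tfrac12(N-\operatorname{rank}\hat A)\le\|C-\hat C\|_*\le\|S'\|_1+\sqrt N\|Z'\|_F.$$
An entry is chosen with probability $\gamma^{-3\lambda}$ and scaled by $\gamma^{2\lambda}$. Take expectations and use Jensen's inequality. ∎

The upper bounds in Theorem 1 share the following plan, modeled on the fundamental lemma of real interpolation [11].

1. Choose a short sequence of norms that controls the family, with optimal fits $B_0,\dots,B_J\in\mathcal T_r$.

2. Use (3) to split $B_{s+1}-B_s=P_s+Q_s$ into low-rank parts. Here $P_s$ is small in the later norms and $Q_s$ is small in the earlier ones.

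3. Set $\hat A=B_0+\sum_{s<J}Q_s$. Then, for every $t$,
$$A-\hat A=(A-B_t)+\sum_{s<t}P_s-\sum_{t\le s<J}Q_s.\tag{4}$$

4. Show that both sums decay geometrically in the $t$-th norm, so that the factor does not grow with $J$.

In these proofs we assume $A\notin\mathcal T_r$ and put $\rho=(M/5\kappa)^{1/5}\ge2$.

The lower bounds use matrices. To obtain tensors, pad with zeros and use the slice $(\cdot,\cdot,1,\dots,1)$. Restriction to a submatrix increases neither the rank nor a symmetric norm.

## 2 k-median and k-means

1. *Proposition 1(a).* Put $E_i=A-F_i$ and $D=E_1-E_2=F_2-F_1$. Apply Lemma 2 to $(E_1,1)$ and $(E_2,\frac12)$, with $x^*=\frac34$ and ratio 2. For $\hat A=F_1+TE_1$,
$$A-\hat A=(I-T)E_1=(I-T)E_2.$$
Taking $d=2r$ gives rank $O(r\log p)$ and factor $O(\sqrt r)$.

   Alternatively, work separately on the at most $r^2$ classes of the common refinement of the two clusterings. On each class $d=2$. The total rank is $O(r^2\log p)$, and the factor is $1+5\sqrt6\cdot2^{1/4}<16$.

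2. *Proposition 1(b).* Let $d=p-1$, $\alpha_j=1+j/p$ and $v=(1,d^{-3/4},\dots,d^{-3/4})$. Let $A_{j:}$ be $v$ with its first entry replaced by $\alpha_j$. Let $F_1$ have rows $v$ and $F_2$ have rows $\alpha_jv$. Then $\|A-F_1\|_1\le p$ and $\|A-F_2\|_F^2\le pd^{-1/2}$.

   Put $\epsilon=4Md^{-1/4}$. The claim is trivial if $\epsilon>1/2$. Otherwise, by (1) and Markov's inequality, at least half the rows have $\ell_1$ error at most $4M$ and Euclidean error at most $\epsilon/2$.

   For such a row of $\hat A$, the first entry is within $\epsilon/2$ of $\alpha_j$, and $d^{-1/4}$ times the sum of the others is within $\epsilon$ of 1. The ratio of these two numbers is within $5\epsilon$ of $\alpha_j$, and it depends only on the ray. One ray thus serves at most $10\epsilon p+1\le11\epsilon p$ such rows, so $R\ge1/(22\epsilon)$.

3. *The lower bound for $\mathcal N_2$.* Set
$$\gamma=\lceil600M^2\rceil,\qquad n=1+\Big\lfloor\frac{\log(p/r)}{4\log\gamma}\Big\rfloor\gtrsim1+\frac{\log(p/r)}{\log M}.\tag{5}$$
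Then $rn\sum_{a<n}\gamma^{3a}\le r\gamma^{4(n-1)}\le p$.

   Index the row and column groups by $(c,a)\in[r]\times\{0,\dots,n-1\}$, with type $a$, so that $N=rn$. Let $B$ have entries $\gamma^{-2\lambda}$ when the two groups share $c$, and zero otherwise. This is a degree-corrected block matrix with $r$ communities and identity core.

   Let $A$ keep the entries of $B$ of level at most $n-1$, with zeros elsewhere. After reordering columns, $C$ is a direct sum of triangular all-ones matrices. Their inverses are bidiagonal with norm at most 2, so Lemma 3 applies.

   Each level contains at most $N$ nonzero cells of $B$. Such a cell has $\ell_1$ norm $\gamma^\lambda$ and squared Frobenius norm $\gamma^{-\lambda}$. Hence
$$\|A-0\|_1\le2N\gamma^{n-1},\qquad\|A-B\|_F^2\le2N\gamma^{-n}.$$
Suppose $\hat A$ satisfies (2). Let $S$ be the part of $A-\hat A$ at levels at least $n$, and $Z$ the rest. The two sums in Lemma 3 are at most $2MN/\gamma$ and $2M^2N/\gamma$. Therefore
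$$\operatorname{rank}\hat A\ge N\big(1-4M/\gamma-2M\sqrt{2/\gamma}\big)\ge rn/2.$$

The competitors $0$ and $B$ are $r$-ray matrices. So the same order of rank is needed even to compete with the optimal k-median and k-means fits.

## 3 All $\ell_q$ norms

Put $\tau=\log\rho$ and $f(x)=\log\min_{B\in\mathcal T_r}|A-B|_x$. This function is nondecreasing and $(K\log p)$-Lipschitz on $[0,1]$.

1. *Choose the norms.* Start at $x_0=0$. Given $x_s<1$, let $g_s$ be the steepest line through $(x_s,f(x_s)-2\tau)$ with $g_s\le f$ on $[x_s,1]$. Its slope is positive, and it touches $f$ at some $y_s>x_s$. Let $x_{s+1}\ge y_s$ be the largest $x\le1$ with $f(x)\le g_s(x)+\tau$. Put $\delta_s=x_{s+1}-x_s$, and stop when $x_J=1$.

   For $1\le s<J$, maximality of $x_s$ shows that $g_s-g_{s-1}$ equals $-\tau$ at $x_s$ and exceeds $\tau$ at $y_s$. Its slope is thus at least $2\tau/\delta_s$, and
$$\begin{aligned}g_s(x)-g_{s-1}(x)&\le-\tau-2\tau(x_s-x)/\delta_s&&(x\le x_s),\\ g_s(x)-g_{s-1}(x)&\ge\tau+2\tau(x-x_{s+1})/\delta_s&&(x\ge x_{s+1}).\end{aligned}\tag{6}$$
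In particular, the slope of $g_s$ is at least $2\tau s$. If $x_{s+1}<1$, then $y_s<1$, so this slope is at most $K\log p$. Hence $J\le2+K\log p/(2\tau)$.

2. *Split the differences.* Let $B_s$ be optimal at $x_s$, and put $E_s=A-B_s$. Fix $s<J$ and define $h,m>0$ by $hm^x=e^{g_s(x)+2\tau}$. Then $|E_s|_{x_s}\le hm^{x_s}$ and $|E_{s+1}|_{x_{s+1}}\le hm^{x_{s+1}}$.

   Suppose $|Y|_y\le hm^y$. Comparing powers of the entries of $Y/h$ shows that the part of $Y$ above $h$ in magnitude has $|\cdot|_x\le hm^x$ for $x\ge y$. The remaining part obeys the same bound for $x\le y$. Cutting $E_s$ and $E_{s+1}$ at $h$ therefore gives $B_{s+1}-B_s=S+Z$ with
$$|S|_x\le2hm^x\quad(x\ge x_{s+1}),\qquad|Z|_x\le2hm^x\quad(x\le x_s).$$

   Put $\eta_s=\delta_s+\delta_{s+1}$, where $\delta_J=0$. Apply (3) with $x^*=x_s$, ratio $\rho^{1/\eta_s}$, and the pairs $(S,x_{s+1}),(S,1),(Z,0),(Z,x_s)$. Set $P_s=\Phi S$ and $Q_s=\Phi Z$. By log-convexity,
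$$|P_s|_x\le2\kappa\rho^2e^{e_s(x)}\quad(x\ge x_{s+1}),\qquad|Q_s|_x\le2\kappa\rho^2e^{e_s(x)}\quad(x\le x_s),\tag{7}$$
where $e_s(x)=g_s(x)+\tau|x-x_s|/\eta_s$.

   Since $\sum_s\eta_s\le2$, the Tucker rank of $\hat A$ is at most
$$r+6r\big(J+2K\log(5p)/\tau\big)\lesssim r(1+\log p/\log\rho).$$

3. *Sum the errors.* For $s\ge t$, the first line of (6) gives
$$e_s(x_t)\le g_t(x_t)-(s-t)\tau=f(x_t)-(s-t+2)\tau.$$
For $s=t-1$ we have $e_s(x_t)\le f(x_t)+\tau$. For $s\le t-2$, the second line of (6) gives
$$e_s(x_t)=g_s(x_t)+\tau+\tau\frac{x_t-x_{s+2}}{\eta_s}\le g_{s+1}(x_t)\le f(x_t)-(t-s-2)\tau.$$
Inserting these bounds into (7) and (4) yields
$$|A-\hat A|_{x_t}\le(1+4\kappa+4\kappa\rho^3)e^{f(x_t)}\le5\kappa\rho^3e^{f(x_t)}.$$

   On $[x_s,x_{s+1}]$, the function $\log|A-\hat A|_x-g_s(x)$ is convex and is at most $\log(5\kappa\rho^5)$ at both ends. Since $g_s\le f$ there, $|A-\hat A|_x\le Me^{f(x)}$ for all $x\in[0,1]$. This proves the first bound of Theorem 1(a).

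4. *Theorem 1(c).* We use the classical perturbed-identity example [12]. Let $A=I_p$, and take $p$ independent uniform sign vectors in $\mathbb R^r$. By Hoeffding's inequality and a union bound, their Gram matrix divided by $r$ is, with positive probability, within $2\sqrt{\log p/r}$ of $I_p$ in $\ell_\infty$.

   So (2) forces $\operatorname{tr}\hat A\ge p/2$. It also forces $\|\hat A\|_F\le2M\sqrt p$. Hence
$$\operatorname{rank}\hat A\ge\frac{(\operatorname{tr}\hat A)^2}{\|\hat A\|_F^2}\ge\frac p{16M^2}\ge\frac{p\log p}r.$$

## 4 All symmetric norms

For real $m\ge1$, let $\|E\|_{(m)}=\min_{E=S+Z}(\|S\|_1+m\|Z\|_\infty)$. For integer $m$, this is the sum of the $m$ largest magnitudes. By Ky Fan's dominance theorem, if $\|E\|_{(m)}\le\|E'\|_{(m)}$ for all $m$, then $\nu(E)\le\nu(E')$ for every symmetric norm. It therefore suffices to prove (2) for $\|\cdot\|_{(m)}$ with $1\le m\le p^K$.

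1. *Choose the norms.* Let $\varphi(m)=\min_{B\in\mathcal T_r}\|A-B\|_{(m)}$. This is nondecreasing and $\varphi(m)/m$ is nonincreasing, so $\varphi$ is continuous.

   Start at $m_0=1$, and write $a_s=\varphi(m_s)$ and $h_s=a_s/m_s$. Let $m_{s+1}$ be the least $m\in[m_s,p^K]$ with
$$\varphi(m)\ge\rho a_s\quad\text{and}\quad\varphi(m)/m\le h_s/\rho,$$
or $p^K$ if there is none. Stop when $m_J=p^K$. Every step except possibly the last multiplies $m_s$ by at least $\rho^2$, so $J\le1+K\log p/(2\log\rho)$. By minimality and continuity, for each $s<J$,
$$a_{s+1}\le\rho a_s\quad\text{or}\quad h_s\le\rho h_{s+1}.\tag{8}$$

2. *Split the differences.* Write $A-B_s=S_s+Z_s$ with $\|S_s\|_1\le a_s$ and $\|Z_s\|_\infty\le h_s$. Apply (3) to $D=B_{s+1}-B_s$, with $x^*=\frac12$, ratio $\rho$, and the pairs $(S_s-S_{s+1},1)$ and $(Z_s-Z_{s+1},0)$. Their images satisfy $P_s+Q_s=D$ and
$$\|P_s\|_1\le2\kappa\sqrt\rho\,a_{s+1},\qquad\|Q_s\|_\infty\le2\kappa\sqrt\rho\,h_s.$$
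The Tucker rank of $\hat A$ is $\lesssim r(1+\log p/\log\rho)^2$.

3. *Sum the errors.* Geometric growth gives $\sum_{s<t}a_{s+1}\le3a_t$ and $\sum_{t\le s<J}h_s\le2h_t$. By (4),
$$\|A-\hat A\|_{(m_t)}\le11\kappa\sqrt\rho\,a_t.$$
Now let $m_s\le m\le m_{s+1}$. In the first case of (8), use $\|\cdot\|_{(m)}\le\|\cdot\|_{(m_{s+1})}$. In the second, use $\|\cdot\|_{(m)}\le(m/m_s)\|\cdot\|_{(m_s)}$. Either way,
$$\|A-\hat A\|_{(m)}\le11\kappa\rho^{3/2}\varphi(m)\le M\varphi(m).$$
This completes Theorem 1(a).

4. *The lower bound for $\mathcal N_H$.* Take $\gamma,n$ from (5). Index the groups by $(c,a,b)\in[r]\times\{0,\dots,n-1\}^2$. The row group with this index has type $a$, and the column group has type $b$. Let $A$ be the matrix of Lemma 3 with $C=I_N$ and $N=rn^2$. It is a direct sum of constant rectangles.

   For $0\le u\le2n-2$, let $B_u$ have entries $\gamma^{-2\lambda}$ on the cells $((c,a,b),(c,a',b'))$ with $a+b=a'+b'=u$, and zero elsewhere. It has rank at most $r$. Such a cell has level $u+a-a'$. So $A-B_u$ vanishes at level $u$. At any other level $\lambda$ it has at most $2rn$ nonzero cells, with entries $\pm\gamma^{-2\lambda}$.

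   Consider the following multiple of a Huber-type norm:
$$\omega_u(E)=\min_{E=S+Z}\ \frac{\gamma^{-u}}{rn}\|S\|_1+\Big(\frac{\gamma^u}{rn}\Big)^{1/2}\|Z\|_F.$$
Placing the levels below $u$ in $S$ and those above $u$ in $Z$ gives
$$\omega_u(A-B_u)\le\frac2{\gamma-1}+\sqrt{\frac2{\gamma-1}}\le\frac2{\sqrt\gamma}.$$

   Suppose $\hat A$ satisfies (2), and put $\epsilon=2M/\sqrt\gamma<0.082$. For each $u$ we can write $A-\hat A=S_u+Z_u$ with
$$\gamma^{-u}\|S_u\|_1\le\epsilon rn,\qquad\gamma^u\|Z_u\|_F^2\le\epsilon^2rn.$$
Form $S$ and $Z$ by taking their level-$u$ entries from $S_u$ and $Z_u$. There are fewer than $2n$ levels, so Lemma 3 gives
$$\operatorname{rank}\hat A\ge N(1-4\epsilon-2\sqrt2\,\epsilon)\ge rn^2/3.$$
This completes Theorem 1(b).

## 5 Computation

The preceding constructions use optimal fits, which are not known to be efficiently computable. For Theorem 2, we use the sample-and-halve scheme of [5, 6]. The new step finds, separately for each norm, a large subspace of approximate dependencies among the sampled rows, and then intersects these subspaces.

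First let $A$ be a $p\times p^{K-1}$ unfolding. Put
$$L=1+\lfloor\log_2p^K\rfloor,\qquad d=80rL,\qquad\xi=\frac1{200KL^{3/2}}.$$
Let $\mu$ range over the powers of two in $[1,p^{K-1}]$. There are at most $L$ of them.

1. *Approximate dependencies.* For a $d$-row matrix $Y$ and each $\mu$, minimize $a+\mu b$ over $W,S,Z,w,a,b$, subject to
$$0\preceq W\preceq I,\qquad\operatorname{tr}(I-W)\le5r,\qquad WY=S+Z,$$
$$\begin{pmatrix}aI&S\\S^T&\operatorname{diag}w\end{pmatrix}\succeq0,\qquad\sum_lw_l\le a,\qquad\max_l\|Z_{:l}\|_2\le b.$$
The block constraint is the usual Grothendieck–Pietsch certificate [13], and it implies $\|u^TS\|_1\le a\|u\|_2$. Break ties by a rule depending only on $Y$ and $\mu$.

   Let $U_\mu$ be spanned by the eigenvectors of $W$ with eigenvalue at least $1/2$. Its codimension is at most $10r$. Each $u\in U_\mu$ equals $Wu'$ with $\|u'\|_2\le2\|u\|_2$, so
$$\|u^TY\|_{(\mu)}\le2(a+\mu b)\|u\|_2.\tag{9}$$

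   Suppose that, for some $B$ of rank at most $r$, all but $4r$ rows of $Y-B$ have $(\mu)$-norm at most $\beta$. We claim that the optimal value is at most $2\sqrt d\,\beta$.

   Let $W$ project onto the vectors $u$ that vanish on the exceptional rows and satisfy $u^TB=0$. Then $\operatorname{tr}(I-W)\le5r$ and $WY=W(S'+Z')$, where every row has $\|S'_{i:}\|_1\le\beta$ and $\|Z'_{i:}\|_\infty\le\beta/\mu$. Take
$$S=WS',\quad Z=WZ',\quad a=\sqrt d\,\beta,\quad b=a/\mu,\quad w_l=d^{-1/2}\sum_i|S'_{il}|.$$
Cauchy–Schwarz gives $\|Sv\|_2^2\le\|S'v\|_2^2\le a\sum_lw_lv_l^2$ for all $v$. This is the block constraint, and the other constraints are immediate. The claim follows.

2. *One round.* Suppose $N$ rows remain to be fitted. Draw $d-1$ of them independently and uniformly, and draw a uniform position $\iota\in[d]$. For each remaining row $j$, form $Y$ by inserting $A_{j:}$ into the sample at position $\iota$. Let $\Pi$ be the orthogonal projection onto $\bigcap_\mu U_\mu$.

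   Call $j$ *fitted* if $\Pi_{\iota\iota}\ge1/2$. In that case put
$$u=\Pi e_\iota/\Pi_{\iota\iota},\qquad\hat A_{j:}=A_{j:}-u^TY.$$
Since $u_\iota=1$, the fitted row lies in the span of the sample. Also $\|u\|_2\le\sqrt2$.

   As $\operatorname{tr}(I-\Pi)\le10rL$, at most $d/4$ diagonal entries of $\Pi$ are below $1/2$. For uniform $j$, the matrix $Y$ is independent of $\iota$. Hence the expected fraction of unfitted rows is at most $1/4$, and with probability at least $1/2$ at least half are fitted. Redraw until this happens, and remove exactly $\lceil N/2\rceil$ fitted rows.

   There are at most $L$ rounds, so $\operatorname{rank}\hat A\le80rL^2$.

3. *Row errors.* For each integer $m\le p^K$, fix a minimizer $B_m$ of $\|A-B\|_{(m)}$ over matrices of rank at most $r$. Let $\beta(N,\mu)$ be the minimum over $m$ of the $\lceil\xi N\rceil$-th largest row norm $\|(A-B_m)_{j:}\|_{(\mu)}$.

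   For a minimizing $m$, at most $\xi N$ rows exceed $\beta(N,\mu)$. The probability that a sample contains at least $4r$ of them is at most
$$\binom{d-1}{4r}\xi^{4r}\le(20eL\xi)^{4r}\le\frac{0.006}{KL^2}.$$
Conditioning on acceptance of the sample at most doubles this. Take a union bound over rounds and $\mu$. With probability at least $1-0.012/K$, the claim of step 1 applies to every $Y$ formed from an accepted sample, counting row $j$ itself as exceptional.

   By (9), a row removed when $N$ rows remained then satisfies
$$\|(A-\hat A)_{j:}\|_{(\mu)}\le4\sqrt{2d}\,\beta(N,\mu)\quad\text{for every }\mu.\tag{10}$$

4. *Total error.* Fix $m$ and take an optimal decomposition $A-B_m=S+Z$. Let $s_1\ge s_2\ge\cdots$ be the $\ell_1$ norms of the rows of $S$. Then $\beta(N,\mu)\le s_{\lceil\xi N\rceil}+\mu\|Z\|_\infty$.

   Suppose row $j$ contains $\mu_j$ of the $m$ largest entries of $A-\hat A$. Round each nonzero $\mu_j$ down to a power of two, losing a factor 2, and apply (10). Match the rows removed in a round with the integers $i\in(\lfloor N/2\rfloor,N]$. This gives
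$$\|A-\hat A\|_{(m)}\le8\sqrt{2d}\Big(\sum_{i=1}^ps_{\lceil\xi i\rceil}+m\|Z\|_\infty\Big)\le\frac{16\sqrt{2d}}\xi\|A-B_m\|_{(m)}.$$
The factor is $M_0\lesssim\sqrt r\log^2p$, which proves Theorem 2 for $K=2$.

5. *Tensors.* Run the algorithm on the $K$ unfoldings in turn, starting from $A^{(0)}=A$. Each output consists of linear combinations of input rows, so ranks in the other modes do not increase. For $B\in\mathcal T_r$ and every symmetric norm,
$$\nu(A^{(k)}-B)\le(1+M_0)\,\nu(A^{(k-1)}-B).$$
Thus $\hat A=A^{(K)}$ has factor $1+(1+M_0)^K$, with probability at least $0.988$. ∎

**Remark 1.** If $A$ is a symmetric tensor, as in [1], average $\hat A$ over permutations of the modes. This increases no error and multiplies the Tucker rank by at most $K$.

**Remark 2.** Several constants and ranges remain open. For $M$ of order $\kappa$, the two sides of Theorem 1 differ by powers of $\log r$. Part (c) uses $\ell_\infty$, so it does not show that $\sqrt r$ is needed for the pair $\mathcal N_2$. For $K\ge3$, we do not know whether $r^{K/2}$ can be reduced to $\sqrt r$. For matrices, the factor in Theorem 2 exceeds that of Theorem 1(a) by $O(\log^2p)$.
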